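# On detection of a nonnegative smooth function of many variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic function $f$ of $n$ variables is observed in Gaussian white noise of level $\varepsilon\to0$. We test $f=0$ against nonnegative functions with $\|f\|_2\ge r_\varepsilon$ from the unit isotropic Sobolev ball of a fixed order $\sigma>0$. Without the sign constraint, Ingster and Suslina found sharp separation rates for $n\to\infty$, and showed that no rate tending to zero exists once $n$ is a power of $\varepsilon^{-1}$.

We find the sharp separation rates for nonnegative signals when $n\to\infty$ and $\log n=o(\log\varepsilon^{-1})$. For $n\ll\log\varepsilon^{-1}$ the constraint multiplies the rate by $(2/e)^\sigma$. For $n\gg\log\varepsilon^{-1}$ within this range it changes the order: the rate is $(8\pi^2\log\varepsilon^{-1})^{-\sigma/2}$. In every dimension, detection is possible above $(4\pi^2\log\varepsilon^{-1})^{-\sigma/2}$, and this is sharp for $n\ge\varepsilon^{-2}$. For smaller powers of $\varepsilon^{-1}$ we find the order but not the constant.

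The main tool is a refined Nash inequality. It locates an arbitrary distribution on a product space by a set whose description length is controlled by the dual total correlation, with an asymptotically optimal exponent.

## 1 Statement of the problem

Consider the observation

$$X=f+\varepsilon\dot W,\qquad f\in L_2([0,1]^n),$$

where $\dot W$ is Gaussian white noise and the cube is identified with the torus. Let $\theta_l$, $l\in\mathbb Z^n$, be the complex Fourier coefficients of $f$. For a fixed $\sigma>0$ put

$$\|f\|_{\sigma,2}^2=\sum_{l}|2\pi l|^{2\sigma}|\theta_l|^2,$$

where $|l|$ is the Euclidean norm. This is the second of the two semi-norms of Ingster and Suslina [8]. Both equal $\|\nabla f\|_2$ for $\sigma=1$. We compare two alternatives to $H_0:f=0$:

$$\mathcal F_{\varepsilon,n}=\{f:\|f\|_{\sigma,2}\le1,\ \|f\|_2\ge r_\varepsilon\},\qquad \mathcal F^+_{\varepsilon,n}=\{f\in\mathcal F_{\varepsilon,n}:f\ge0\}.$$

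For an alternative $\mathcal F$, the minimax error probability is

$$\gamma_\varepsilon(\mathcal F)=\inf_\psi\Big(E_{\varepsilon,0}\psi+\sup_{f\in\mathcal F}E_{\varepsilon,f}(1-\psi)\Big),$$

where $\psi$ runs over tests with values in $[0,1]$. Limits are taken as $\varepsilon\to0$, with $n=n_\varepsilon$. A family $r^*_\varepsilon$ gives the *sharp separation rates* if $\gamma_\varepsilon\to0$ whenever $\liminf r_\varepsilon/r_\varepsilon^*>1$, and $\gamma_\varepsilon\to1$ whenever $\limsup r_\varepsilon/r_\varepsilon^*<1$.

For $\mathcal F_{\varepsilon,n}$ and fixed $n$, the critical radius has order $\varepsilon^{4\sigma/(4\sigma+n)}$, and the best tests are quadratic [5, 7, 8]. For $n\to\infty$ the following sharp rates were obtained in [8]. If $n=o(\log\varepsilon^{-1})$, then

$$r^*_\varepsilon=\varepsilon^{4\sigma/(4\sigma+n)}\Big(\frac{e}{2\pi n}\Big)^{\sigma/2}.\tag{1}$$

If $n/\log\varepsilon^{-1}\to\infty$ and $\log n=o(\log\varepsilon^{-1})$, then

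$$r^*_\varepsilon=\Big(\frac{\log n-\log\log\varepsilon^{-1}}{16\pi^2\log\varepsilon^{-1}}\Big)^{\sigma/2}.\tag{2}$$

If $\liminf\log n/\log\varepsilon^{-1}>0$, then no radius $r_\varepsilon\to0$ is detectable. These results come from counting lattice points in a ball. Similar counts govern later work on approximation and estimation over full ellipsoids in high dimension [10, 3].

We ask how much is gained if the signal is known to be nonnegative, as an intensity is. The existing evidence suggests little gain. The orthant in $\mathbb R^d$ has a testing radius of the same order as the whole space [14], and for fixed $n$ the order of the rate in our problem is unchanged (Remark 5.1). To our knowledge the case $n\to\infty$ has not been studied. We show that the answer there is different, and that a logarithmic Sobolev problem takes the place of the lattice problem.

Section 2 states the results. Section 3 proves the inequality on which the tests rest. Sections 4 and 5 prove the upper and the lower bounds.

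## 2 Main results

### 2.1 An extreme problem on the circle

For $\|g\|_2=1$ write $\operatorname{Ent}(g)=\int g^2\log g^2$. We use two classical inequalities for such $g$ with $g'\in L_2$. For 1-periodic functions [15],

$$\operatorname{Ent}(g)\le\frac{\|g'\|_2^2}{2\pi^2},\tag{3}$$

and for functions on the real line [13],

$$\operatorname{Ent}(g)\le\frac12\log\frac{2\|g'\|_2^2}{\pi e}.\tag{4}$$

For $E\ge0$ set

$$\Psi(E)=\sup\sum_j w_j\operatorname{Ent}(g_j)\quad\text{subject to}\quad\sum_j w_j\|g_j'\|_2^2\le E.\tag{5}$$

The supremum is over finite probability vectors $(w_j)$ and smooth positive 1-periodic functions $g_j$ of unit norm. The function $\Psi$ is concave and nondecreasing. Narrow peaks show that it is unbounded, and (3) gives $0\le\Psi(E)\le E/(2\pi^2)$. Hence $\Psi$ is a continuous increasing bijection of $[0,\infty)$.

### 2.2 Sharp separation rates

**Theorem 1.** *Let $\sigma>0$ be fixed and $n\to\infty$. The alternative $\mathcal F^+_{\varepsilon,n}$ has the following sharp separation rates $r^+_\varepsilon$.*

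*(1) If $n=o(\log\varepsilon^{-1})$, then*

$$r^+_\varepsilon=\varepsilon^{4\sigma/(4\sigma+n)}\Big(\frac{2}{\pi en}\Big)^{\sigma/2}.$$

*(2) If $4n^{-1}\log\varepsilon^{-1}\to s\in(0,\infty)$, then*

$$r^+_\varepsilon=\big(n\Psi^{-1}(s)\big)^{-\sigma/2}.$$

*(3) If $n/\log\varepsilon^{-1}\to\infty$ and $\log n=o(\log\varepsilon^{-1})$, then*

$$r^+_\varepsilon=(8\pi^2\log\varepsilon^{-1})^{-\sigma/2}.$$

By (1) and (2), the ratio $r_\varepsilon^+/r_\varepsilon^*$ equals $(2/e)^\sigma$ in the first case and tends to zero in the third. The next theorem covers the dimensions in which detection without the sign constraint breaks down.

**Theorem 2.** *Let $\sigma>0$ be fixed.*

*(1) For any $n=n_\varepsilon$, one has $\gamma_\varepsilon(\mathcal F^+_{\varepsilon,n})\to0$ if*

$$\liminf r_\varepsilon\,(4\pi^2\log\varepsilon^{-1})^{\sigma/2}>1.$$

*(2) Let $\liminf\log n/\log\varepsilon^{-1}\ge b$, where $b\in(0,2]$. Then $\gamma_\varepsilon(\mathcal F^+_{\varepsilon,n})\to1$ if*

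$$\limsup r_\varepsilon\,\big(2\pi^2(4-b)\log\varepsilon^{-1}\big)^{\sigma/2}<1.$$

*In particular, for $b=2$ the sharp separation rates are $(4\pi^2\log\varepsilon^{-1})^{-\sigma/2}$.*

Theorems 1 and 2 are proved in Sections 4 and 5. When $\log n/\log\varepsilon^{-1}\to b\in(0,2)$, the two bounds differ by the factor $(2-b/2)^{\sigma/2}$, and we do not determine the sharp constant.

**Remark 2.1.** The rates have a simple interpretation. A nonnegative peak with frequency $T$ can be confined to a volume of about $e^{-n\Psi(T^2/n)}$. The least favourable signal is a sum of $M\approx r^2/\varepsilon^2$ randomly shifted peaks, where $r=T^{-\sigma}$. It is invisible when $M^2$ times this volume is small. The boundary is thus $n\Psi(T^2/n)\approx\log(r^4/\varepsilon^4)$. In [8], the left side is the logarithm of a number of lattice points.

### 2.3 A refined Nash inequality

Nash's inequality (see [4]) bounds $\|f\|_1$ from below in terms of $\|f\|_2$ and $\|\nabla f\|_2$. It gives the power of the linear test based on $X(1)$, which is enough for Theorem 2 (1). Theorem 1 requires doubling the exponent that this test can reach. For that we show that a signal with a small integral is visible on a set with a short description.

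Finite sets carry the uniform probability measure, and $|C|$ denotes the measure of $C$. Let $p$ be a probability density on $\Omega=\{1,\dots,m\}^n$ or on $[0,1]^n$. Let $E_i$ denote averaging over the $i$-th coordinate, and put

$$J(p)=\sum_{i=1}^n\int p\log\frac{p}{E_ip}.$$

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c=c(\eta)\ge1$ with the following property. For all integers $n,m\ge2$ there are a family $\mathcal C$ of nonempty subsets of $\Omega$ and weights $K(C)\ge1$ satisfying*

$$\Omega\in\mathcal C,\qquad K(\Omega)=1,\qquad\sum_{C\in\mathcal C}e^{-K(C)}\le1,\tag{6}$$

*such that, for every density $p$ on $\Omega$ and every set $G$ with $\int_Gp\ge1-1/c$, some $C\in\mathcal C$ satisfies*

$$\Big(\int_{C\cap G}\sqrt p\Big)^4\ge(nm)^{-c}\,e^{-(1+\eta)J(p)}\,|C|\,K(C).\tag{7}$$

Theorem 3 is proved in Section 3. A point mass shows that $1+\eta$ cannot be replaced by a number less than 1.

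**Remark 2.2.** The difference $\mathrm{DTC}=J(p)-\int p\log p$ is the dual total correlation of $p$. By (6), $K(C)$ is a code length. If $p$ is uniform on a set $A$, then (7) with $G=\Omega$ reads

$$\frac{|C|}{|A|}\,K(C)\le(nm)^c\,e^{\mathrm{DTC}+\eta J}\Big(\frac{|A\cap C|}{|A|}\Big)^4 .$$

The closest results we know are Austin's. A measure with $\mathrm{DTC}=o(n)$ is a mixture of measures close to products in the transportation metric [1]. A general measure is, up to a small mass, a mixture of $\exp(O(1+\mathrm{DTC}))$ concentrated measures [2]. For subsets of the discrete cube with bounded isoperimetric deficit, see [9]. Our application needs $\mathrm{DTC}$ comparable with $J$, a bound on description length, and the coefficient 1 in the exponent.

Now take $m=n$ and identify the points of $\Omega$ with the cubes of side $1/n$ in $[0,1]^n$. Define

$$N(g)=\max_{C\in\mathcal C}\frac{\int_Cg}{\sqrt{|C|K(C)}} .$$

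For $g\ge0$, (6) gives $N(g)\ge\|g\|_1$.

**Corollary 1.** *Let $n\ge2$, $g\ge0$, $\|g\|_2=1$ and $\|\nabla g\|_2^2\le n^2/c$. Then*

$$\|g\|_1\,N(g)\ge n^{-2c}\exp\big(-(1+\eta)J(g^2)/2\big).\tag{8}$$

**Proof.** Let $p$ and $\bar g$ be the averages of $g^2$ and $g$ over the small cubes. The Poincaré inequality gives

$$\int(p-\bar g^2)=\|g-\bar g\|_2^2\le\frac{\|\nabla g\|_2^2}{\pi^2n^2}.$$

So the set $G=\{\bar g^2\ge p/2\}$ has $\int_Gp\ge1-1/c$. Averaging over the small cubes commutes with $E_i$ and does not increase Kullback–Leibler divergence. Hence $J(p)\le J(g^2)$. It remains to use (7) and

$$\|g\|_1\ge\int_Cg\ge2^{-1/2}\int_{C\cap G}\sqrt p.\qquad\square$$

The tests for Theorem 1 are built from the scan statistic $N(X)$. We make no claim about their computational cost.

## 3 Proof of Theorem 3

Let $Y$ have the law $\nu$ with density $p$, and write $J=J(p)$. For $P\subset\{1,\dots,n\}$, let $p_P(x)$ be the conditional density of $Y_P$ at $x_P$ given $Y_{P^c}=x_{P^c}$. Let $q_P(x)$ be the product of the one-dimensional marginals of this conditional density. Put $e_P=\log(p_P/q_P)$.

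We split the coordinates into $2^\ell$ blocks whose conditional laws are nearly products, and therefore have short descriptions. We then glue these descriptions along a binary tree. The approximation error is paid once at each level of the tree, so it must be small compared with $J/\ell$.

### 3.1 Choice of blocks

The next lemma is a version of the conditioning argument of [12, 1]. The divergence of the harmonic series supplies the extra factor $\ell+1$.

**Lemma 3.1.** *There is $L=L(\eta)$ such that, for every $p$, there are $1\le\ell\le L$ and a partition of the coordinates into $2^\ell$ blocks $B$, possibly empty, for which*

$$Z=\sum_B\log p_B+(\ell+1)\sum_Be_B$$

*satisfies $E_\nu Z\le(1+\eta)J$.*

**Proof.** Let $\mathsf H$ denote Shannon entropy, and put

$$D(P)=E_\nu\log p_P=\#P\log m-\mathsf H(Y_P\mid Y_{P^c}).$$

For $i\in P$,

$$D(P)-D(P\setminus i)=\log m-\mathsf H(Y_i\mid Y_{P^c}).$$

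This increment is nonnegative and does not increase as $P$ grows. Its sum over $i\in P$ equals $E_\nu\log q_P$.

Let $P_\beta$ contain each coordinate independently with probability $\beta$, and set $\phi(\beta)=ED(P_\beta)$. Then

$$\phi'(\beta)=\sum_iE\big(D(P_\beta\cup i)-D(P_\beta\setminus i)\big).$$

It follows that $\phi$ is concave, $\phi(0)=0$, $\phi'(0)=J$, and $E\,E_\nu\log q_{P_\beta}=\beta\phi'(\beta)$. Thus the numbers $u_\ell=2^\ell\phi(2^{-\ell})$ satisfy $0\le u_0\le u_1\le\dots\le J$.

Assign the coordinates to $2^\ell$ blocks independently and uniformly. The mean of $\sum_BD(B)$ is $u_\ell\le J$. The mean of $\sum_BE_\nu e_B$ is

$$u_\ell-\phi'(2^{-\ell})\le2(u_\ell-u_{\ell-1}),$$

since $\phi'(\beta)\ge(\phi(2\beta)-\phi(\beta))/\beta$.

Choose $L$ with $\sum_{\ell=1}^L(\ell+1)^{-1}\ge2/\eta$. As $u_L-u_0\le J$, some $\ell\le L$ has $2(\ell+1)(u_\ell-u_{\ell-1})\le\eta J$. For this $\ell$ the required bound holds on average, and hence for some partition. $\square$

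### 3.2 Gluing two blocks

For $A\subset U\times V$, call the sets $\{x:(x,y)\in A\}$ its *rows* and the sets $A_x=\{y:(x,y)\in A\}$ its *columns*. We record a sample of rows and recover the columns from it. This resembles the decoding of a product code, and the analysis uses the sampling argument for $\epsilon$-nets [6].

**Lemma 3.2.** *Let $\mathcal C'$, $\mathcal C''$ be families of subsets of finite sets $U$, $V$. Suppose their members have measures at most $v'$, $v''$, and their cardinalities are at most $e^{S'}$, $e^{S''}$, where $S',S''\ge1$. Let $I\ge1$, $R>0$ and $\tau\in(0,1)$. Then there is a family $\mathcal D$ of subsets of $U\times V$, each of measure at most $3Iv'v''/\tau$, with*

$$\log\#\mathcal D\le72\,\tau^{-3}I(1+RIv')\,S''\,(S'+\log\#V)\tag{9}$$

*and with the following property.*

*Let $\mu$ be a law on $U\times V$ with density $p$ and marginal densities $p_1,p_2$. Suppose that on a set $A$*

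$$p(x,y)\le Ip_1(x)p_2(y),\qquad p_1(x)\le R.$$

*Suppose also that each row of $A$ lies in a member of $\mathcal C'$ and each column lies in a member of $\mathcal C''$. Then $\mu(A\setminus C)\le3\tau$ for some $C\in\mathcal D$.*

**Proof.** Put

$$k_0=\lceil3RIv'/\tau^2\rceil,\qquad s=\lceil8k_0S''+4\log\tau^{-1}\rceil,\qquad M=\lceil2sI/\tau\rceil .$$

Then $M\le3sI/\tau$ and $s\le24\tau^{-2}(1+RIv')S''$.

*Construction.* A *record* is a list $(y_j,C_j)\in V\times\mathcal C'$, $j=1,\dots,M$. Given a record and a point $x\in U$, declare $j$ active if $x\in C_j$. As long as some member of $\mathcal C''$ contains $y_j$ for at least $s$ active indices $j$, select the first such member in a fixed order and deactivate these indices.

Let $k(x)$ be the number of selected members and $W(x)$ their union. The record defines the set

$$C=\{(x,y):y\in W(x)\}.$$

Let $\mathcal D$ consist of the sets defined by all records. Then $\log\#\mathcal D\le M(S'+\log\#V)$, which gives (9). For every record,

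$$\int_Uk(x)\le Mv'/s\le3Iv'/\tau.$$

This gives $|C|\le3Iv'v''/\tau$, and also

$$\mu\big(A\cap\{k(x)>k_0\}\big)\le R\,|\{k>k_0\}|\le\tau.\tag{10}$$

*Choice of a record.* Draw the $y_j$ independently with density $p_2$, and let $C_j$ contain the row of $y_j$. Fix $x$ with $p_1(x)>0$.

Let $W$ be a fixed union of at most $k_0$ members of $\mathcal C''$ such that $\mu(A_x\setminus W\mid x)>\tau$. On $A_x$ we have $p_2(y)\ge p(y\mid x)/I$. So the number of $j$ with $y_j\in A_x\setminus W$ is binomial with mean at least $2s$. By Chernoff's bound it is less than $s$ with probability at most $e^{-s/4}$. There are at most $e^{2k_0S''}$ such unions. Hence, with probability at least $1-\tau$, each of them misses at least $s$ sampled points of $A_x$, counted with multiplicity.

On the other hand, $W(x)$ always misses fewer than $s$ of these points. Indeed, if $y_j\in A_x\setminus W(x)$, then $x\in C_j$ and $j$ is still active at the end. All these $y_j$ lie in one member of $\mathcal C''$, so $s$ of them would allow another step.

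Thus, with probability at least $1-\tau$, either $k(x)>k_0$ or $\mu(A_x\setminus W(x)\mid x)\le\tau$. Integrating over $x$ and using (10), we get $E\mu(A\setminus C)\le3\tau$. $\square$

### 3.3 Induction over the tree

In this subsection constants depend only on $\eta$, and $x\lesssim y$ means $x\le(nm)^{O(1)}y$.

Place the blocks of Lemma 3.1 at the leaves of a binary tree of depth $\ell$. Identify a node $P$ with the union of the blocks below it. If $P$ has children $P',P''$, put

$$i_P=\log(p_{P'}p_{P''}/p_P).$$

Given $x_{P^c}$, the density $p_P$ has the marginals $p_1=p_P/p_{P''}$ on the coordinates $P'$ and $p_2=p_P/p_{P'}$ on the coordinates $P''$. So $e^{i_P}=p_P/(p_1p_2)$.

*A set on which the densities are nearly constant.* Each of the variables $\xi=\log p_P$, $e_B$, $i_P$ is a log-likelihood ratio, so $E_\nu e^{-\xi}\le1$. Hence $\nu(\xi<-t)\le e^{-t}$ and $E_\nu\xi_-\le1$.

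It follows that $E_\nu Z_+\le(1+\eta)J+O(1)$. By Markov's inequality, with probability at least $\eta/2$,

$$Z\le(1+\eta)^2J+O(1).\tag{11}$$

Choose $t=O(1)$ so that all the variables $\xi$ are at least $-t$ outside a set of probability $\eta/8$. We may assume $c\ge8/\eta$. Then these lower bounds, (11) and $x\in G$ hold together with probability at least $\eta/4$.

On this event all the variables are $O(n\log m)$, since $\log p_P\le n\log m$ and $J\le n\log m$. So the event contains a set $A_0\subset\{p>0\}$ with $\nu(A_0)\ge(nm)^{-c_1}$, where $c_1=c_1(\eta)$, on which the integers

$$d_P=\lfloor\log p_P\rfloor,\qquad a_B=\lfloor e_B\rfloor$$

are constant.

Call the collection formed by $\ell$, the partition and these integers the *type*. The number $Q$ of possible types is at most $L2^{Ln}(nm)^{O(1)}$. Set

$$\tau=\frac{(nm)^{-c_1}}{6\cdot2^L},\qquad a_P=\sum_{B\text{ below }P}a_B,\qquad j_P=\sum_{B\text{ below }P}d_B-d_P .$$

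For a node $P$ of height $h$ we construct a family $\mathcal C_P$ of subsets of $\{1,\dots,m\}^P$. It depends on $p$ and $G$ only through the type. It has at most $e^{S_P}$ members, each of measure at most $v_P$, where

$$v_P\lesssim e^{a_P-d_P},\qquad1\le S_P\lesssim e^{j_P+ha_P}.\tag{12}$$

We also construct sets $A_0\supset A_1\supset\dots\supset A_\ell$. For every node $P$ of height $h$, each section of $A_h$ obtained by fixing $x_{P^c}$ will lie in a member of $\mathcal C_P$.

*Leaves.* Let $\mathcal C_B$ consist of the sets

$$\Big\{x_B:\prod_{i\in B}w_i(x_i)\ge e^{d_B-a_B-1}\Big\},$$

where each $w_i\ge0$ takes values in $n^{-1}\mathbb Z$ and has mean at most $1+1/n$. There are at most $(2nm+1)^{nm}$ such sets. By Markov's inequality, each has measure at most $e^{a_B-d_B+2}$. So (12) holds.

On $A_0$ we have $q_B\ge e^{d_B-a_B-1}$. Rounding the factors of $q_B$ upwards shows that each section of $A_0$ lies in a member of $\mathcal C_B$.

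*Inner nodes.* Let $P$ have height $h\ge1$. Define $\mathcal C_P$ by applying Lemma 3.2 to $\mathcal C_{P'}$ and $\mathcal C_{P''}$ with

$$I=\max\big(1,e^{d_{P'}+d_{P''}-d_P+2}\big),\qquad R=e^{d_P-d_{P''}+1}.$$

Since $i_P\ge-t$ on $A_0$, we have $I\lesssim e^{d_{P'}+d_{P''}-d_P}$. Since $a_B\ge-t-1$ for every block,

$$1+RIv_{P'}\lesssim e^{a_{P'}}\lesssim e^{a_P}.$$

Also $j_P=j_{P'}+j_{P''}+d_{P'}+d_{P''}-d_P$. With these relations, the two bounds of Lemma 3.2 give (12) for $P$.

For each $x_{P^c}$ of positive probability, the conditional law and the section of $A_{h-1}$ satisfy the hypotheses of the lemma. Delete the part of this section that is not covered by the set which the lemma supplies. Doing this for all sections and all nodes of height $h$ defines $A_h$. Each node removes $\nu$-mass at most $3\tau$, so $\nu(A_\ell)\ge(nm)^{-c_1}/2$.

*The root.* Let $\mathcal C$ consist of $\Omega$ and the nonempty members of the root families of all types. Put $K(\Omega)=1$. For the other sets put

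$$K(C)=1+\log Q+\min S_{\rm root},$$

where the minimum is over the types whose root family contains $C$. Then $\sum e^{-K(C)}\le2/e$, so (6) holds.

For the given $p$ and $G$ we have found $C\in\mathcal C$ with $A_\ell\subset C\cap G$. Write $d=d_{\rm root}$. Since $\log Q\lesssim1$, relations (12) and (11) give

$$|C|K(C)\lesssim\exp\Big(\sum_Bd_B+(\ell+1)\sum_Ba_B-2d\Big)\lesssim e^{(1+\eta)^2J-2d}.$$

On $A_\ell$ we have $p<e^{d+1}$. Therefore

$$\int_{C\cap G}\sqrt p\ge\nu(A_\ell)\,e^{-(d+1)/2}\gtrsim e^{-d/2}.$$

The last two displays give (7) with $(1+\eta)^2$ in place of $1+\eta$. Replacing $\eta$ by $\eta/3$ completes the proof. $\square$

## 4 Proof of Theorems 1, 2: upper bounds

Put $\Theta=\varepsilon^{-4/(4\sigma+n)}$ and write the claimed rate as $T^{-\sigma}$. In the three cases of Theorem 1 we have, respectively,

$$T^2=\pi en\Theta^2/2,\qquad T^2=n\Psi^{-1}(s),\qquad T^2=8\pi^2\log\varepsilon^{-1}.\tag{13}$$

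In Theorem 2 (1) we have $T^2=4\pi^2\log\varepsilon^{-1}$.

For $f\ne0$, let $\mu_f$ be the law of $\lambda=|2\pi l|^2/T^2$ when $l$ has probability $|\theta_l|^2/\|f\|_2^2$. Let $P_u$ be the heat operator that multiplies $\theta_l$ by $e^{-u\lambda}$. It is convolution with a probability density.

### 4.1 Reduction to first derivatives

**Lemma 4.1.** *For the upper bounds it suffices to prove that $\gamma_\varepsilon(\mathcal H)\to0$ for all fixed $\rho\in(0,1)$ and $c_0>0$, where*

$$\mathcal H=\{h\ge0:\ \|\nabla h\|_2\le\rho T\|h\|_2,\ \ \|h\|_2\ge c_0T^{-\sigma}\}.$$

**Proof.** Suppose $r_\varepsilon\ge(\rho_0T)^{-\sigma}$ with $\rho_0<1$, and take $\rho_0<\rho_1<\rho<1$. For $f\in\mathcal F^+_{\varepsilon,n}$ we have $\int\lambda^\sigma d\mu_f\le\rho_0^{2\sigma}$. Hence

$$\mu_f(\lambda\le\rho_1^2)\ge c_2:=1-(\rho_0/\rho_1)^{2\sigma}.$$

For a large fixed $u$,

$$\int(\lambda-\rho^2)e^{-2u\lambda}d\mu_f\le-c_2(\rho^2-\rho_1^2)e^{-2u\rho_1^2}+\frac{e^{-2u\rho^2}}{2u}<0.$$

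Also $\|P_uf\|_2^2\ge c_2e^{-2u}\|f\|_2^2$. Thus $P_uf\in\mathcal H$ for a fixed $c_0$.

Now apply $P_u$ to $X$, and add independent Gaussian noise that restores the variance of each coefficient. The result has the law of $P_uf+\varepsilon\dot W$. So any test for $\mathcal H$ yields a randomized test for $\mathcal F^+_{\varepsilon,n}$. $\square$

Let $g\ge0$ be periodic with $\|g\|_2=1$. The $i$-th term of $J(g^2)$ is the average, with weight $E_ig^2$, of the entropies of the normalized sections of $g$ in direction $i$. The same average of their energies is $\|\partial_ig\|_2^2$. By smoothing and the continuity of $\Psi$, each section has entropy at most $\Psi$ of its energy. Jensen's inequality gives

$$J(g^2)\le n\Psi\big(\|\nabla g\|_2^2/n\big)\le\|\nabla g\|_2^2/(2\pi^2).\tag{14}$$

This is the usual tensorization of a nonlinear logarithmic Sobolev inequality; compare [11]. If $g$ vanishes on the boundary of the cube, (4) gives in the same way

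$$J(g^2)\le\frac n2\log\frac{2\|\nabla g\|_2^2}{\pi en}.\tag{15}$$

Finally, let $\xi=\max_{C\in\mathcal C}|\dot W(1_C)|/\sqrt{|C|K(C)}$. By (6), for $x^2\ge2$,

$$P(\xi>x)\le2\sum_Ce^{-x^2K(C)/2}\le2e^{1-x^2/2}.\tag{16}$$

### 4.2 Theorem 2 (1) and Theorem 1 (2), (3)

Let $h\in\mathcal H$ and $g=h/\|h\|_2$.

In the setting of Theorem 2 (1), Jensen's inequality, the tensorization of entropy and (14) give

$$-2\log\|g\|_1\le\operatorname{Ent}(g)\le J(g^2)\le2\rho^2\log\varepsilon^{-1}.$$

So $\int h\ge c_0T^{-\sigma}\varepsilon^{\rho^2}$. The test that rejects when $X(1)>\varepsilon\log\varepsilon^{-1}$ therefore has errors tending to zero.

Now consider Theorem 1. In case (2), (14) gives $J(g^2)\le n\Psi(\rho^2\Psi^{-1}(s))$, and $\Psi(\rho^2\Psi^{-1}(s))<s$. In case (3), it gives $J(g^2)\le4\rho^2\log\varepsilon^{-1}$. In both cases there are fixed $\eta,\delta>0$ such that, for small $\varepsilon$,

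$$(1+\eta)J(g^2)\le4(1-\delta)\log\varepsilon^{-1}.$$

Since $T^2=O(n)$, Corollary 1 applies. Since $\log n=o(\log\varepsilon^{-1})$, it yields, uniformly over $\mathcal H$,

$$N(h)^2\ge\|h\|_1N(h)\ge c_0^2T^{-2\sigma}n^{-2c}\varepsilon^{2-2\delta}=\varepsilon^{2-2\delta+o(1)}.$$

We have $|N(X)-N(h)|\le\varepsilon\xi$. By (16), the test that rejects when $N(X)>\varepsilon\log\varepsilon^{-1}$ has errors tending to zero. $\square$

### 4.3 Theorem 1 (1)

Here $\Theta\to\infty$, and the loss $\eta J$ in (8) is too large. We therefore apply (8) in cubes with side of order $1/\Theta$. Since $\varepsilon^2=\Theta^{-2\sigma-n/2}$, every $h\in\mathcal H$ satisfies

$$\|h\|_2^2\ge\varepsilon^2\Theta^{n/2}e^{-o(n)}.\tag{17}$$

Fix $\rho'\in(\rho,1)$. Choose an integer $M$, and then $\eta,\delta>0$, so that

$$\rho^2+1/M<\rho'^2,\qquad\sqrt{\rho'}\,(1+1/M)(M+1)^{\eta/2}\le e^{-2\delta}.\tag{18}$$

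*Localization.* Let $\sqrt M\chi(x)$ equal $\sin(\pi x/2)$ on $[0,1]$, one on $[1,M]$, $\cos(\pi(x-M)/2)$ on $[M,M+1]$, and zero elsewhere. Put $k=\lceil\Theta\rceil$. For $j\in\{0,\dots,k-1\}^n$, let $\chi_j$ be the periodization of $\prod_i\chi(kt_i-j_i)$.

The function $\chi_j$ is supported in the cube $Q_j=j/k+[0,a]^n$, where $a=(M+1)/k$. Almost every point lies in $(M+1)^n$ of these cubes. For small $\varepsilon$,

$$\chi_j\le M^{-n/2},\qquad\sum_j\chi_j^2=1,\qquad\sum_j|\nabla\chi_j|^2=\frac{\pi^2nk^2}{4M}\le\frac{T^2}{M}.$$

So the functions $h_j=h\chi_j$ satisfy

$$\sum_j\|h_j\|_2^2=\|h\|_2^2,\qquad\sum_j\|\nabla h_j\|_2^2\le(\rho^2+1/M)T^2\|h\|_2^2 .$$

Call $j$ *good* if $h_j\ne0$ and $\|\nabla h_j\|_2\le\rho'T\|h_j\|_2$. By (18), the good indices carry at least a fixed positive fraction of $\|h\|_2^2$.

Define $N_j$ as $N$, with the sets $j/k+aC$ in place of $C$ and the same weights $K(C)$. For good $j$ put

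$$g(x)=a^{n/2}h_j(j/k+ax)/\|h_j\|_2,\qquad x\in[0,1]^n .$$

Then $\|g\|_2=1$ and $\|\nabla g\|_2^2\le(a\rho'T)^2=O(n)$. By (15),

$$J(g^2)\le n\log(a\rho'\Theta)\le n\log(M+1).$$

Moreover,

$$\|g\|_1\le\frac{(aM)^{-n/2}}{\|h_j\|_2}\int_{Q_j}h,\qquad N(g)\le\frac{M^{-n/2}}{\|h_j\|_2}N_j(h).$$

Corollary 1 and (18) now give, for small $\varepsilon$ and every good $j$,

$$\|h_j\|_2^2\le e^{-\delta n}\,\Theta^{n/2}(M+1)^{-n}N_j(h)\int_{Q_j}h\le N_j(h)^2.\tag{19}$$

The last step uses $\int_{Q_j}h\le a^{n/2}N_j(h)$ and $a\Theta\le M+1$.

*The test.* If $\int h\ge n\varepsilon$, the signal is detected by rejecting when $X(1)>n\varepsilon/2$. So suppose that $\int h<n\varepsilon$.

By the first inequality in (19), the good indices with $N_j(h)\le4n\varepsilon$ contribute at most $4n^2\varepsilon^2e^{-\delta n}\Theta^{n/2}$ to $\|h\|_2^2$. By (17) this is $o(\|h\|_2^2)$. Hence the set $\mathcal J=\{j:N_j(h)>4n\varepsilon\}$ satisfies

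$$\sum_{j\in\mathcal J}N_j(h)^2\ge\varepsilon^2\Theta^{n/2}e^{-o(n)}.\tag{20}$$

Consider the statistic

$$U=\sum_j\big(\varepsilon^{-1}N_j(X)-n\big)_+^2,$$

and let $U_0$ be its value for $h=0$ with the same noise. Terms that correspond to cubes with disjoint interiors are independent, and each cube overlaps at most $(2M+1)^n$ cubes. By (16),

$$\operatorname{Var}U_0\le k^n(2M+1)^n\,O(e^{-n^2/2})=o(e^{-2n}\Theta^n).$$

Let $\xi_j$ be the analogue of $\xi$ in $Q_j$. Because $h\ge0$, each term of $U$ is at least the corresponding term of $U_0$. If $j\in\mathcal J$ and $\xi_j\le n$, the term of $U_0$ vanishes, while the term of $U$ is at least $N_j(h)^2/(4\varepsilon^2)$. By (16) and Markov's inequality, such indices carry at least half of the sum (20) with probability $1-o(1)$, uniformly in $h$. On this event

$$U\ge U_0+\Theta^{n/2}e^{-o(n)}.$$

Reject when $X(1)>n\varepsilon/2$ or $U>EU_0+e^{-n}\Theta^{n/2}$. By Chebyshev's inequality both errors tend to zero. $\square$

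## 5 Proof of Theorems 1, 2: lower bounds

For Theorem 1 (1), (2), the quantity $T$ is given by (13). We treat Theorem 1 (3) and Theorem 2 (2) together by setting

$$T^2=2\pi^2(4-b)\log\varepsilon^{-1},$$

with $b=0$ for the former. We call this the third case.

Fix $\rho>1$. It suffices to prove that $\gamma_\varepsilon(\mathcal F^+_{\varepsilon,n})\to1$ for $r_\varepsilon=\rho^{-2\sigma-1}T^{-\sigma}$.

### 5.1 Construction of a peak

We first find a product $F(t)=\prod_ig_i(t_i)\ge0$ with $\|g_i\|_2=1$ such that

$$\mu_F(\lambda>\rho^2)\to0,\qquad\int_{\{F^2<e^\Lambda\}}F^2\to0.\tag{21}$$

Here, for some fixed $\delta>0$ and in the three cases respectively,

$$\Lambda=n\log\Theta+\delta n,\qquad\Lambda=(4+\delta)\log\varepsilon^{-1},\qquad\Lambda=(4-b+\delta)\log\varepsilon^{-1}.\tag{22}$$

Both $\lambda$ under $\mu_F$ and $\log F^2$ under $F^2dt$ are sums of independent terms. So (21) will follow from Chebyshev's inequality.

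*First case.* Gaussian functions give equality in (4). Cutting one off, we obtain a smooth compactly supported $g\ge0$ with

$$\|g\|_2=1,\qquad\operatorname{Ent}(g)>0,\qquad\|g'\|_2^2<\rho^2\pi e/2.$$

Let each $g_i$ be the periodization of $\sqrt\Theta\,g(\Theta t)$. Then $\log F^2$ has mean $n\log\Theta+n\operatorname{Ent}(g)$ and variance $O(n)$. The variable $\lambda$ has mean $2\|g'\|_2^2/(\pi e)<\rho^2$ and variance $O(1/n)$.

*Second case.* We have $\Psi(\rho\Psi^{-1}(s))>s$. So (5) supplies a finite mixture with mean energy at most $\rho\Psi^{-1}(s)$ and mean entropy greater than $s$. Use its $j$-th function in $w_jn+O(1)$ coordinates.

*Third case.* Put $H=\rho T^2/(4\pi^2)$ and $\alpha^2=H/(2n)\to0$. Take

$$g_i(t)=\frac{1+2\alpha\cos2\pi t}{\sqrt{1+2\alpha^2}} .$$

Then $|l|^2$ is binomial with mean $H(1+o(1))$, so $\lambda\to\rho$ in probability. Also $\operatorname{Ent}(g_i)\sim4\alpha^2$ and $\log g_i^2=O(\alpha)$. Hence $\log F^2$ has mean $2H(1+o(1))$ and variance $O(H)$. Since $2H=\rho(4-b)\log\varepsilon^{-1}$, we may take $\delta=\rho-1$.

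In all cases, fix $u>0$ with $e^{-u\rho^2}>1/\rho$, and set

$$\zeta_0=F\,1_{\{F^2\ge e^\Lambda\}},\qquad\zeta=P_u\zeta_0\ge0.$$

We have $\zeta_0\le e^{-\Lambda/2}F^2$, and $\|\zeta_0-F\|_2\to0$ by (21). The functions $\lambda^\sigma e^{-2u\lambda}$ and $\lambda^{2\sigma}e^{-2u\lambda}$ are bounded. Therefore, for small $\varepsilon$,

$$\begin{gathered}1/\rho\le\|\zeta\|_2\le1,\qquad\|\zeta\|_1\le e^{-\Lambda/2},\\ \|\zeta\|_{\sigma,2}^2\le(\rho^{2\sigma}+o(1))T^{2\sigma},\qquad\|\zeta\|_{2\sigma,2}^2=O(T^{4\sigma}).\end{gathered}\tag{23}$$

### 5.2 Random shifts

We use the second moment method [7] with a truncation. Let $\kappa\ge1$ be a parameter, and put $M=\lceil T^{-2\sigma}/(\kappa\varepsilon^2)\rceil$. Take independent uniform points $z_1,\dots,z_M$ of the torus and define

$$f_z=\rho^{-2\sigma}T^{-\sigma}M^{-1/2}\sum_{j=1}^M\zeta(\cdot-z_j).$$

Let

$$\Gamma(y)=\int\zeta(t)\zeta(t-y)\,dt,\qquad w=\int\big(e^{\kappa\Gamma(y)}-1\big)dy .$$

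**Lemma 5.1.** *If (23) holds with $\Lambda\to\infty$, and $M^2w\to0$, then $\gamma_\varepsilon(\mathcal F^+_{\varepsilon,n})\to1$.*

**Proof.** The summands of $f_z$ are nonnegative, so $\|f_z\|_2\ge r_\varepsilon$ for every $z$. The cross terms in $\|f_z\|_{\sigma,2}^2$ have mean zero and are uncorrelated for distinct unordered pairs. Each Fourier coefficient of $\zeta$ is at most $\|\zeta\|_1$ in modulus. By (23),

$$E\|f_z\|_{\sigma,2}^2\le\rho^{-2\sigma}+o(1),\qquad\operatorname{Var}\|f_z\|_{\sigma,2}^2\le2T^{-4\sigma}\|\zeta\|_1^2\|\zeta\|_{2\sigma,2}^2\to0 .$$

Thus $f_z\in\mathcal F^+_{\varepsilon,n}$ with probability tending to one.

Next put

$$V(z)=\int\Big(\exp\Big(\kappa\sum_j\Gamma(y-z_j)\Big)-1\Big)dy\ge0.$$

For small $\varepsilon$ we have $EV=(1+w)^M-1\le2Mw$, and so $P(V>\sqrt w)\le2M\sqrt w\to0$. Hence the event

$$\mathcal E=\{f_z\in\mathcal F^+_{\varepsilon,n},\ V(z)\le\sqrt w\}$$

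has probability tending to one.

Condition the prior on $\mathcal E$, and let $\mathcal L$ be the likelihood ratio of the resulting mixture to the null law. For an independent copy $z'$,

$$\varepsilon^{-2}(f_z,f_{z'})\le\kappa\sum_{j,k}\Gamma(z'_k-z_j).$$

Dropping the restriction on $z'$ and integrating over it, we get

$$E_{\varepsilon,0}\mathcal L^2\le P(\mathcal E)^{-2}E\big[1_{\mathcal E}(1+V)^M\big]\le P(\mathcal E)^{-2}e^{M\sqrt w}\to1 .$$

So the total variation distance between the mixture and the null law tends to zero. $\square$

### 5.3 End of the proofs

*Theorem 1.* Take $\kappa=1$. Since $0\le\Gamma\le1$,

$$w\le2\int\Gamma=2\|\zeta\|_1^2\le2e^{-\Lambda}.$$

In the first case $M\le2\Theta^{n/2}$, and in the other two $M\le2\varepsilon^{-2}$. By (22), $M^2w\to0$. $\square$

*Theorem 2 (2).* In this dimension a random shift hides a peak of larger norm. Put $\delta'=\min(b,\delta)/2$ and $\kappa=\varepsilon^{-b+\delta'}$. For small $\varepsilon$ we have $n\ge\kappa\varepsilon^{-\delta'/2}$. Also $\kappa e^{-\Lambda}\to0$, because $b\le2$.

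Define $\Gamma_0$ as $\Gamma$, with $\zeta_0$ in place of $\zeta$. Then $\Gamma=P_{2u}\Gamma_0$, so Jensen's inequality gives $w\le\int(e^{\kappa\Gamma_0}-1)$. We have $\Gamma_0\le1$. From $\zeta_0\le e^{-\Lambda/2}F^2$ we also get

$$\Gamma_0(y)\le e^{-\Lambda}\prod_i(1+\omega(y_i)),\qquad\omega(x)=\frac{8\alpha^2\cos2\pi x+2\alpha^4\cos4\pi x}{(1+2\alpha^2)^2}.$$

The function $\omega$ has mean zero and $|\omega|\le5H/n$. By Hoeffding's inequality, $\sum_i\omega(y_i)\le1$ outside a set of measure at most $\exp(-n/(50H^2))$. Since $H=O(\log\varepsilon^{-1})$,

$$w\le2e\,\kappa e^{-\Lambda}+\exp\Big(\kappa-\frac{n}{50H^2}\Big)=O(\kappa e^{-\Lambda}).$$

Finally, $M\le2\varepsilon^{-2}/\kappa$. Therefore

$$M^2w=O(\varepsilon^{-4}\kappa^{-1}e^{-\Lambda})=O(\varepsilon^{\delta-\delta'})\to0.\qquad\square$$

**Remark 5.1.** Let $n$ be fixed and $T\to\infty$. Take $\zeta(t)=T^{n/2}\zeta_1(Tt)$, periodized, where $\zeta_1\ge0$ is smooth, compactly supported and of unit norm. Then (23) holds with $e^\Lambda\asymp T^n$ and some fixed $\rho$. With $\kappa=1$ we have $M^2w=O(T^{-n}+T^{-4\sigma-n}\varepsilon^{-4})$. By Lemma 5.1, detection is impossible for $r_\varepsilon=o(\varepsilon^{4\sigma/(4\sigma+n)})$. So in fixed dimension the sign constraint does not change the order of the separation rates.
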